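\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\pf}{\noindent Proof:\ }
\newcommand{\qedbox}{\hfill\rule{4pt}{8pt}\medskip}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Network-Independent Observers for Order-Optimal Leader-Following over Switching Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Second-order followers are required to track an active leader of unknown velocity without communication. Each follower measures its own velocity and one sum of relative positions, with nonnegative weights of total at most one. The network is directed, switching and only uniformly jointly connected. Two observers are constructed that use no information on its size, spectrum or switching. Let $\tau$ be the time in which the errors would be halved if the leader's velocity and input were known. The first observer is smooth and time-invariant and has two states. For a leader with known input, it gives global tracking with ultimate position error at most $8\tau\Delta$ under disturbances of unknown size $\Delta$. The second observer uses a clock and the follower's own past motion. If the $(q+1)$th derivative of the leader's position has a known bound $\alpha\ge0$, its error after a polynomially bounded transient is at most $C(\tau e^{-ct/\tau}+\tau\Delta+\alpha\tau^{q+1})$, where $C$ and $c$ depend only on $q$. In the worst case over networks with a given large $\tau$, no protocol using these measurements can improve any of the three terms except in the constants, even if it knows $\tau$. Outages of growing length are also treated.
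\end{abstract}

\section{Introduction}

Neighbor-based rules for first-order agents need no tuning. The same rule brings any number of agents to a stationary leader, over directed and switching links, provided that the links accumulated over intervals of some fixed length connect the leader to everyone (Moreau, 2004; Ren \& Beard, 2005). This property is lost when the leader moves with an unknown velocity and only relative positions are sensed. Hong, Hu, and Gao (2006) introduced distributed observers for that situation. Hong, Chen, and Bushnell (2008) treated second-order followers with a reduced-order observer and a common Lyapunov function. Their gains are computed from the extreme eigenvalues of all the graphs that may occur, and the graphs are undirected and connected for all, or most, of the time.

Later work has weakened these requirements, mostly by giving the agents more information. Jointly connected networks can be handled if controller states are exchanged or relative states are measured (Scardovi \& Sepulchre, 2009; Su \& Huang, 2012), even for some exponentially unstable agents (Chen, Liu, \& Huang, 2026). Knowledge of the spectrum can be avoided by adaptive protocols with communication (Li, Ren, Liu, \& Xie, 2013) or by multi-hop information (Hansson \& Tegling, 2023). Discontinuous rules need few measurements, but use instantaneous connectivity and a bound on the leader's motion (Cao \& Ren, 2012). For one intermittently closed loop, a low gain works if the outage parameters are known (Chitour \& Sigalotti, 2010). Fixed linear rules with two integrators, on the other hand, become unstable on large directed rings (Tegling, Bamieh, \& Sandberg, 2023) and amplify disturbances exponentially along directed chains (Seiler, Pant, \& Hedrick, 2004).

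The question addressed here is whether a single observer, with the measurements of Hong et al.\ (2008) and no communication, can serve all uniformly jointly connected directed networks, and how much is lost by not knowing the network. Theorem~\ref{thm1} gives such an observer with two states. The principal results, Theorems~\ref{thm2} and~\ref{thm3}, show that only constant factors are lost in the worst-case convergence rate and ultimate error. The comparison is with all causal protocols, including those designed for the given level of connectivity, and polynomial leaders of any known degree are covered. Theorem~\ref{thm4} determines, up to a constant, how fast the outages may grow. To the author's knowledge, network-independent tracking under these measurement and connectivity assumptions has not been established before, even for a leader of constant velocity.

The approach is to let each follower estimate the leader's velocity from its \emph{own} motion. If the follower has stayed within distance $X$ of a uniformly moving leader for a time $r$, its mean velocity is correct to within $2X/r$. Short windows can therefore destabilize the network, while long windows slow it down, and the right length is unknown. Two existing ideas are adapted to this feedback problem. The first is the self-tuning decrease of an integral gain (Miller \& Davison, 1989; Logemann \& Townley, 1997). The second is the comparison of confidence intervals over many windows, which comes from adaptive statistics (Lepski, 1990; Goldenshluger \& Nemirovski, 1997); a related rule was used for velocity estimation by Janabi-Sharifi, Hayward, and Chen (2000). The lower bound on the rate is an indistinguishability argument, in the spirit of F\"ugger, Nowak, and Schwarz (2021).

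\section{Preliminaries}

The leader, labelled $0$, and the followers $i=1,\dots,n$ obey
\begin{equation}\label{model}
\begin{cases}\dot x_0=v_0\\ \dot v_0=u_0\end{cases}
\qquad
\begin{cases}\dot x_i=v_i+\delta_i^1\\ \dot v_i=u_i+\delta_i^2\end{cases}
\qquad |\delta_i^1|,\ |\delta_i^2|\le\Delta .
\end{equation}
The disturbances are measurable, and $\Delta$ is unknown to the agents. Positions are scalar; vectors can be treated one coordinate at a time. The followers know an integer $q\ge1$ and a number $\alpha\ge0$ such that $x_0^{(q)}$ is locally absolutely continuous and
\begin{equation}\label{leader}
|x_0^{(q+1)}(t)|\le\alpha,\qquad t\ge0 .
\end{equation}
No bound on the lower derivatives is assumed. Any known part of $u_0$ can be removed by adding it to every $u_i$ and passing to the frame that accelerates with it. The leader of Hong et al.\ (2008), whose input is known, thus corresponds to $q=1$ and $\alpha=0$.

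Follower $i$ measures $v_i$ and
\begin{equation}\label{meas}
e_i=\sum_{j=0}^n a_{ij}(t)(x_i-x_j),\qquad a_{ij}\ge0,\quad a_{ii}=0,\quad \sum_{j=0}^n a_{ij}\le1 .
\end{equation}
It does not know the individual weights or the individual terms of the sum. The normalization is local, since it amounts to dividing by a bound on the follower's own total weight. The weights are measurable functions of time, and no symmetry or dwell time is required.

Given $\mu\in(0,1]$, call the network \emph{$\mu$-connected} over a time interval if every follower can be reached from the leader along edges $j\to i$ for which the integral of $a_{ij}$ over that interval is at least $\mu$. The network is \emph{uniformly jointly connected} if, for some $\mu$ and $T$, this holds over every interval of length $T$.

The controller used throughout is
\begin{equation}\label{contr}
u_i=-2v_i-e_i+\hat w_i ,
\end{equation}
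where $\hat w_i$ is an estimate of $w_0=u_0+2v_0$. This is the controller of Hong et al.\ (2008) with its gains fixed at $k=2$ and $l=1$. Set
$$
\xi_i=x_i-x_0,\qquad \eta_i=v_i-v_0,\qquad \psi_i=\xi_i+\eta_i,\qquad \zeta_i=\hat w_i-w_0 .
$$
Then $e=H\xi$, where $H_{ii}=\sum_{j=0}^n a_{ij}$ and $H_{ij}=-a_{ij}$ for $i\ne j$. The vector $z=(\xi^T\ \psi^T)^T$ satisfies
\begin{equation}\label{error}
\dot z=F(t)z+\begin{pmatrix}\delta^1\\ \zeta+\delta^1+\delta^2\end{pmatrix},
\qquad
F=\begin{pmatrix}-I&I\\ I-H&-I\end{pmatrix}.
\end{equation}
Let $\|\cdot\|$ be the maximum norm or its induced matrix norm, and write
$$
X(t)=\|z(t)\|,\qquad \bar X(t)=\max_{[0,t]}X,\qquad Z(t)=\|\zeta(t)\| .
$$
Thus $|x_i-x_0|\le X$ and $|v_i-v_0|\le2X$ for every follower.

The matrix $F$ has nonnegative off-diagonal entries and nonpositive row sums. Its transition matrix $\Phi(t,s)$, $t\ge s$, is therefore nonnegative and has norm at most one. A number $\tau\ge1$ is called a \emph{halving time} of the network if
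\begin{equation}\label{tau}
\|\Phi(t+\tau,t)\|\le\tfrac12\qquad\text{for all }t\ge0 .
\end{equation}
It describes the ideal loop in which every follower is given $w_0$. It will be used only in the analysis.

\begin{lemma}\label{lem1}
If the network is $\mu$-connected over every subinterval of length $T$ of $[s,s+n(T+1)]$, then
$$
\|\Phi(s+n(T+1),s)\|\le1-\mu^ne^{-n(T+1)} .
$$
In particular, every uniformly jointly connected network has a halving time.
\end{lemma}

\pf Denote the components of $e^{t-s}(\one-\Phi(t,s)\one)\ge0$ by $y_i^\xi$ and $y_i^\psi$, and put $y_0^\xi=e^{t-s}\ge1$. Then
$$
\dot y_i^\xi=y_i^\psi,\qquad
\dot y_i^\psi=(1-H_{ii})y_i^\xi+\sum_{j=0}^na_{ij}y_j^\xi ,
$$
so all these functions are nondecreasing. Suppose that at some time $y_j^\xi\ge\gamma$ for all $j$ in a proper subset of the agents that contains the leader. Over the next $T$ time units, some follower $i$ outside the subset has $\int a_{ij}\ge\mu$ for some $j$ inside it. Hence $y_i^\psi\ge\mu\gamma$, and one time unit later $y_i^\xi\ge\mu\gamma$ as well. After $n$ such steps, starting from the leader alone, all components are at least $\mu^n$. \qedbox

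Put $\beta(t)=2^{-\lfloor t/\tau\rfloor}$. From (\ref{error}) and (\ref{tau}),
\begin{equation}\label{conv}
X(t)\le\beta(t-s)X(s)+\int_s^t\beta(t-\sigma)\,(Z(\sigma)+2\Delta)\,d\sigma .
\end{equation}
Since $\beta(t)\le\min\{1,\tau/t\}$ and $\int_0^\infty\beta=2\tau$, it follows that
\begin{equation}\label{iss}
X(t)\le\min\Big\{1,\frac{\tau}{t-s}\Big\}X(s)+2\tau\sup_{[s,t]}(Z+2\Delta).
\end{equation}
These two estimates use (\ref{tau}) only on subintervals of $[s,t]$.

Follower $i$ can record $p_i(t)=\int_0^tv_i$. For a function $p$ and $1\le r\le t$, let $Q$ be the polynomial of degree at most $q$ that agrees with $p$ at the times $t-jr/q$, $j=0,\dots,q$, and define
$$
D_rp(t)=\ddot Q(t)+2\dot Q(t)=\sum_{j=0}^q\Big(\frac{c_j}{r}+\frac{c_j'}{r^2}\Big)\,p\Big(t-\frac{jr}{q}\Big).
$$
The coefficients depend only on $q$. Put $\kappa=1+\sum_j(|c_j|+|c_j'|)$. For $q=1$, one has $D_rp(t)=2(p(t)-p(t-r))/r$ and $\kappa=5$.

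\begin{lemma}\label{lem2}
For every follower and $1\le r\le t$,
$$
|D_rp_i(t)-w_0(t)|\le\kappa\Big(\frac1r\max_{[t-r,t]}X+\Delta+\alpha r^q\Big).
$$
\end{lemma}

\pf Let $P$ be the Taylor polynomial of $x_0$ at $t$, of degree $q$. Up to a constant independent of $s$,
$$
p_i(s)=P(s)+\Big[x_0(s)-P(s)+\xi_i(s)+\int_s^t\delta_i^1\Big].
$$
On $[t-r,t]$ the bracket is bounded by $\alpha r^{q+1}+\max_{[t-r,t]}X+r\Delta$. Its contribution to $D_rp_i(t)$ is at most $(\kappa-1)/r$ times this bound. The constant contributes nothing, and $P$ contributes $\ddot P(t)+2\dot P(t)$. This equals $w_0(t)$ if $q\ge2$, and differs from it by $|u_0(t)|\le\alpha$ if $q=1$. \qedbox

\section{Main Results}

Consider first the leader of Hong et al.\ (2008), so that $v_0$ is an unknown constant. The following observer is proposed:
\begin{equation}\label{obs1}
\hat w_i=2\hat v_i,\qquad
\dot{\hat v}_i=g_i\,(v_i-\hat v_i),\qquad
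\dot g_i=-g_i^2\,(v_i-\hat v_i)^2,\qquad g_i(0)>0 .
\end{equation}
Its gain decreases as long as the estimate keeps changing.

\begin{remark}\rm
No finite-dimensional linear time-invariant protocol, common to all followers, gives internally stable tracking on all networks. The reason is the fragility studied by Tegling et al.\ (2023). On a fixed network the poles are the roots of $d(s)+\lambda\nu(s)$, where $d$ and $\nu$ are real polynomials and $\lambda$ ranges over the eigenvalues of $H$. Stable tracking of ramps by one follower forces $d$ to vanish at $0$ to some order $m\ge2$, with $\nu(0)\ne0$. For small $\lambda$, there are then $m$ poles asymptotic to the roots of $s^m=\gamma\lambda$, where $\gamma\ne0$ is real. A directed ring with weights $1/2$ and $a_{i0}=n^{-2}$ has an eigenvalue with $\lambda\to0$ and $\arg\lambda\to\pi/2$ as $n\to\infty$. One of these poles is therefore unstable for large $n$.
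\end{remark}

\begin{theorem}\label{thm1}
Let $q=1$ and $\alpha=0$, and let the network be uniformly jointly connected with halving time $\tau$. Under (\ref{contr}) and (\ref{obs1}), for every $n$, every $v_0$ and all initial states, the tracking errors and observer states are bounded, and
\begin{equation}\label{res1}
\limsup_{t\to\infty}X(t)\le8\tau\Delta,\qquad
\limsup_{t\to\infty}|\hat v_i(t)-v_0|\le\Delta .
\end{equation}
If $\Delta=0$, all errors tend to zero and every $g_i$ tends to a positive limit.
\end{theorem}

\pf One has $0<g_i\le g_i(0)$. The other equations are then linear with bounded coefficients, so solutions exist for all time.

Fix a number $\rho\ge24\tau$ and a follower $i$, and set
$$
\theta=\hat v_i-v_0,\qquad y=v_i-\hat v_i=\eta_i-\theta,\qquad
r=\frac1{g_i}+\rho,\qquad h=\rho g_iy .
$$
Then $\zeta_i=2\theta$, $\dot r=y^2$ and $r\dot\theta=y+h$. Moreover $h^2=-\rho^2\dot g_i$, so $h$ is square integrable along every solution. The variable $\pi=\theta-\xi_i/r$ satisfies
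\begin{equation}\label{pi}
r\dot\pi=-\pi+h-\delta_i^1+(\dot r-1)\frac{\xi_i}{r}.
\end{equation}
Let $E(t,s)=\exp(-\int_s^t1/r)$. Note that $\int_s^tE(t,\sigma)r(\sigma)^{-1}d\sigma\le1$ and $\int_0^\infty\dot r/r^2\le1/\rho$. Solving (\ref{pi}), and applying the Cauchy--Schwarz inequality to the term in $h$, gives
\begin{equation}\label{theta}
|\theta(t)|\le E(t,s)|\pi(s)|+\Big(\int_s^\infty h^2\Big)^{1/2}+\Delta+\frac3\rho\max_{[s,t]}X .
\end{equation}

Take $s=0$ and insert (\ref{theta}), for all followers, in (\ref{iss}). The result is $\bar X(t)\le\text{const}+(12\tau/\rho)\bar X(t)$. Hence $X$, $\theta$ and $y$ are bounded. Thus $r$ grows at most linearly, and $E(t,s)\to0$ as $t\to\infty$. Letting $t\to\infty$ and then $s\to\infty$ in (\ref{theta}) yields
$$
\limsup_{t\to\infty}|\theta(t)|\le\Delta+\frac3\rho\sup_{t\ge0}X(t).
$$
The solution does not depend on $\rho$, which can be arbitrarily large. This proves the second inequality in (\ref{res1}), and the first follows from (\ref{iss}).

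Now let $\Delta=0$ and $\rho=24n\tau$. Since $y\to0$, there is a time $s$ after which $\dot r\le1$ for all followers. From then on, (\ref{pi}) gives
$$
\frac{d}{dt}(r\pi^2)\le-\pi^2+2|\pi|\Big(|h|+\frac X\rho\Big)
\le-\frac{\pi^2}{2}+2\Big(|h|+\frac X\rho\Big)^2 .
$$
In the norm of $L_2(s,t)$, with constants independent of $t$, it follows that $\|\theta\|_2\le\text{const}+3\|X\|_2/\rho$. Summing over the followers gives $\|Z\|_2\le\text{const}+6n\|X\|_2/\rho$. By (\ref{conv}) and Young's inequality,
$$
\|X\|_2\le\text{const}+2\tau\|Z\|_2\le\text{const}+\tfrac12\|X\|_2 .
$$
So $X$, $\theta$ and $y$ are square integrable, and $1/g_i=1/g_i(0)+\int_0^ty^2$ is bounded. \qedbox

Theorem~\ref{thm1} provides no rate, because a gain that has become too small is never restored. The next observer avoids this by using many windows at once, and it applies to every leader satisfying (\ref{leader}). Each follower needs a clock started at $t=0$ and the record of $p_i$.

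For $k=1,\dots,\lfloor t\rfloor$, define
$$
W_k(t)=2^{-k}+2\kappa\alpha\,(t/k)^q,\qquad
J_{ik}(t)=\big[D_{t/k}\,p_i(t)-W_k(t),\ D_{t/k}\,p_i(t)+W_k(t)\big].
$$
Let $\Pi_{ik}$ map a real number to the nearest point of $J_{ik}(t)$. The observer is
\begin{equation}\label{obs2}
\hat w_i(t)=\Pi_{i1}\circ\Pi_{i2}\circ\cdots\circ\Pi_{i\lfloor t\rfloor}(0),
\end{equation}
with $\hat w_i(t)=0$ for $t<1$. Short windows act first, and each longer window may overrule them. For $q=1$ and $\alpha=0$, the $k$th interval has radius $2^{-k}$, and its center is twice the follower's mean velocity over the last $t/k$ time units.

The right-hand side of (\ref{obs2}) is piecewise continuous in $t$, and is $\kappa$-Lipschitz in $p_i|_{[0,t]}$ for the supremum norm. By Picard iteration, the closed loop has a unique solution for all time.

\begin{theorem}\label{thm2}
There are constants $C,c>0$, depending only on $q$, with the following property. Let the leader satisfy (\ref{leader}), and let the network be uniformly jointly connected with halving time $\tau$. Under (\ref{contr}) and (\ref{obs2}), for every $n$, every $\Delta$ and all initial states, there is a time $t_*$ such that
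\begin{equation}\label{res2}
X(t)\le C\big(\tau e^{-ct/\tau}+\tau\Delta+\alpha\tau^{q+1}\big),\qquad t\ge t_* .
\end{equation}
Both $t_*$ and $\sup_{t\ge0}X(t)$ are at most $C(\tau R)^C$, where
$$
R=1+\alpha+\Delta+X(0)+\sup_{[0,1]}|w_0| .
$$
\end{theorem}

\pf Set
$$
\Lambda=4^{q+1},\qquad A=28\kappa\Lambda,\qquad U_k(t)=W_k(t)+2\kappa\Delta .
$$
The function $U_k(t)$ is nondecreasing in $t$ and nonincreasing in $k$. Also $U_k\le\Lambda U_{k+3}$, $U_k\ge2\Delta$ and $U_1\ge1/2$. For $k\le t$, let $\epsilon_k(t)=\max_i|D_{t/k}\,p_i(t)-w_0(t)|$. By Lemma~\ref{lem2},
\begin{equation}\label{eps}
\epsilon_k(t)\le\frac{\kappa k}{t}\max_{[t-t/k,\,t]}X+\frac12U_k(t).
\end{equation}
Say that level $k$ is \emph{valid} at time $t$ if $k\le t$ and $\epsilon_k(t)\le U_k(t)$.

For the nearest-point map $\Pi$ of an interval $J$, and any real $y$ and $w$,
$$
|\Pi(y)-w|\le\max\{|y-w|,\ \mathrm{dist}(w,J)\}.
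$$
Suppose that levels $1,\dots,k$ are valid. Whatever the shorter windows produce, the output of $\Pi_{ik}$ in (\ref{obs2}) is within $\epsilon_k+W_k\le2U_k$ of $w_0$. For $j<k$, one has $\mathrm{dist}(w_0,J_{ij})\le2\kappa\Delta\le U_k$, so the remaining maps preserve this bound. Therefore
\begin{equation}\label{valid}
Z(t)+2\Delta\le3U_k(t)\qquad\text{whenever levels $1,\dots,k$ are valid at $t$.}
\end{equation}
It remains to show that the levels become valid quickly enough.

\emph{Step 1: the first level.} Since $\hat w_i\in J_{i1}$, inequality (\ref{eps}) gives, without any validity assumption,
\begin{equation}\label{top}
Z(t)+2\Delta\le\frac\kappa t\bar X(t)+3U_1(t),\qquad t\ge1 .
\end{equation}
By (\ref{conv}) with $\beta\le1$, one has $\bar X(1)\le2R$. Gronwall's inequality then yields $\bar X(t)\le t^\kappa(2R+3tU_1(t))$ for $t\ge1$. Hence
\begin{equation}\label{Y}
Y:=\bar X(A\tau)\le C_1\tau^{\kappa+q+1}R ,
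\end{equation}
where $C_1$ depends only on $q$.

For $t\ge A\tau$, use (\ref{top}) in (\ref{iss}) with $s=A\tau$. Since $2\kappa/A\le1/2$, this gives
$$
\bar X(t)\le Y+\tfrac12\bar X(t)+6\tau U_1(t).
$$
With $S=A(Y+\tau)$, it follows that
\begin{equation}\label{bar}
\bar X(t)\le(4Y+12\tau)\,U_1(t)\le\frac{S}{2\kappa}U_1(t),\qquad t\ge A\tau .
\end{equation}
By (\ref{eps}), level $1$ is valid for all $t\ge S$. Applying (\ref{iss}) with $s=S$, together with (\ref{valid}) and (\ref{bar}), one obtains
\begin{equation}\label{base}
X(t)\le\frac\tau S\cdot\frac S{2\kappa}U_1(t)+6\tau U_1(t)\le7\tau U_1(t),\qquad t\ge2S .
\end{equation}

\emph{Step 2: three more levels at a time.} Let $t_k=2S\sqrt k+A\tau k$. The claim is that, for $k=1,4,7,\dots$,
\begin{equation}\label{claim}
\text{levels $1,\dots,k$ are valid and }X(t)\le7\tau U_k(t)\quad\text{for all }t\ge t_k .
\end{equation}
Step 1 proves this for $k=1$. Assume it for $k$, and put $t_k'=(1+1/k)t_k$. Take $t\ge t_k'$ and $j\in\{k+1,k+2,k+3\}$. Then
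$$
t-\frac tj\ge\frac{k}{k+1}\,t\ge t_k,\qquad
\frac tj\ge A\tau\,\frac{k+1}{k+3}\ge\frac{A\tau}{2}\ge1 .
$$
Thus $j\le t$, and (\ref{claim}) holds on the whole window of level $j$. Consequently,
$$
\frac{\kappa j}{t}\max_{[t-t/j,\,t]}X\le\frac{14\kappa}{A}U_k(t)
\le\frac{14\kappa\Lambda}{A}U_j(t)=\frac12U_j(t).
$$
By (\ref{eps}), levels $1,\dots,k+3$ are valid on $[t_k',\infty)$.

Because $\sqrt{1+3/k}\ge1+1/k$, one has $t_{k+3}\ge t_k'+2A\tau$. For $t\ge t_{k+3}$, inequalities (\ref{iss}), with $s=t_k'$, and (\ref{valid}) now give
$$
X(t)\le\frac{7\tau}{2A}U_k(t)+6\tau U_{k+3}(t)\le7\tau U_{k+3}(t).
$$
This proves (\ref{claim}) for $k+3$.

\emph{Step 3: choice of the level.} Let $t_*=16S^2/(A\tau)$, which is at least $16A\tau$. For $t\ge t_*$, let $k$ be the largest of the numbers $1,4,7,\dots$ not exceeding $t/(2A\tau)$. Both terms of $t_k$ are at most $t/2$, and $k\ge t/(4A\tau)$. By (\ref{claim}),
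$$
X(t)\le7\tau\Big(2^{-t/(4A\tau)}+2\kappa\Delta+2\kappa\alpha(4A\tau)^q\Big),
$$
which is (\ref{res2}). The bound on $t_*$ follows from (\ref{Y}). The bound on $\sup X$ follows from (\ref{bar}) at $t=t_*$ and from (\ref{res2}). \qedbox

\begin{remark}\label{remspeed}\rm
Suppose that $q=1$, $\alpha=0$, and a bound $|w_0|\le\bar w$ is known. Add to (\ref{obs2}) a final projection onto $[-\bar w,\bar w]$. This cannot increase $Z$, so the proof is unchanged, and now $Z\le2\bar w$. Then (\ref{iss}) gives $\sup X\le X(0)+4\tau(\bar w+\Delta)$. Using this in place of (\ref{Y}) gives $t_*\le C\tau(1+\bar w+\Delta+X(0)/\tau)^2$. Both the size and the duration of the transient are then of order $\tau$.
\end{remark}

\begin{remark}\rm
Bounded noise in $e_i$ can be included in $\delta_i^2$, since neither observer uses $e_i$. If instead $\delta_i^2=0$, the velocity sensor is unnecessary. Replace $v_i$ by $\int_0^tu_i=v_i-v_i(0)$ in the controller and the observer. The quantity to be estimated becomes $w_0-2v_i(0)$, and $D_rp_i$ is shifted by the same constant. Both proofs apply, with $\hat v_i$ estimating $v_0-v_i(0)$ and with $R$ increased by $2\max_i|v_i(0)|$.
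\end{remark}

Next, (\ref{res2}) is compared with what any design could achieve. A \emph{protocol} is any causal rule that computes $u_i$ from the past of $e_i$ and $v_i$. It may be nonlinear, time-varying and different for each follower, and it need not have the form (\ref{contr}). It is only required to be well posed, in the following sense. On every interval $[0,t]$, the motion of a follower is uniquely determined by its initial state, its disturbances and its signal $e_i$, and the closed loop has a unique solution for every network.

\begin{theorem}\label{thm3}
There are absolute constants $\tau_0$ and $C_0$, and a constant $c_0>0$ depending only on $q$, with the following property. Let $n=2$, and fix $\tau\ge\tau_0$, $\alpha$, $\Delta$ and the initial states of the followers. Take any protocol, possibly depending on all these data.
\begin{itemize}
\item[(i)] There are a network with halving time $\tau$ and a leader $x_0=vt$, $v\in[0,1]$, such that, without disturbances,
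$$
\max_i|x_i(t)-x_0(t)|\ge\tau e^{-C_0t/\tau}\quad\text{for arbitrarily large }t .
$$
\item[(ii)] There are a network with halving time $\tau$, a leader satisfying (\ref{leader}) and disturbances bounded by $\Delta$ such that
$$
\limsup_{t\to\infty}|x_1(t)-x_0(t)|\ge c_0\big(\tau\Delta+\alpha\tau^{q+1}\big).
$$
\end{itemize}
\end{theorem}

\pf A \emph{burst} will mean $N$ consecutive time slots of unit length, assigned alternately to the two followers, such that $\int a_{i0}\ge1/4$ over each slot of follower $i$. Within a burst, Lemma~\ref{lem1} applies with $T=3$ and $\mu=1/4$. Hence $N$ can be fixed as an absolute constant so that $\Phi$ has norm at most $1/2$ across every burst.

Let bursts start at times $1\le s_1<s_2<\cdots$, and let all weights vanish outside the bursts. For the present theorem take $\tau_0=4N$ and $s_b=b\tau/2$. Every interval of length $\tau$ then contains a whole burst, so $\tau$ is a halving time.

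(i) Number the slots consecutively. Nested closed intervals $I_k\subset I_0=[0,1]$ of length $4^{-k}$ will be constructed, together with weights for each $v\in I_k$. They will have the property that, up to the end of slot $k$, all the leaders $x_0=vt$, $v\in I_k$, produce the same signals $e_1,e_2$ and the same follower motions. Periods without links preserve this property.

Suppose that slot $k$ belongs to follower $i$. Give the other follower $j$ zero weights in this slot. Then $e_j=0$, so $f(t)=x_j(t)/t$ is already determined throughout the slot and does not depend on $v\in I_{k-1}$. On a subset $\mathcal E$ of the slot, of measure at least $1/2$, the function $f$ lies on one side of the midpoint of $I_{k-1}$, equality being allowed. Let $I_k$ be the outer quarter of $I_{k-1}$ on the opposite side, and let $v^*$ be its endpoint nearest to the midpoint. For $t\in\mathcal E$ and $v\in I_k$, the point $v^*$ lies between $v$ and $f(t)$, and
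\begin{equation}\label{sep}
|f(t)-v^*|\ge4^{-k}\ge|v^*-v| .
\end{equation}
On $\mathcal E$ set
$$
a_{i0}(t)=\frac{f(t)-v^*}{f(t)-v}\in\Big[\frac12,1\Big],\qquad a_{ij}(t)=1-a_{i0}(t),
$$
and set both weights to zero on the rest of the slot. Then $\int a_{i0}\ge1/4$. On $\mathcal E$ one has $a_{i0}\,vt+a_{ij}x_j=v^*t$, so that
$$
e_i=x_i-v^*t\ \text{ on }\mathcal E,\qquad e_i=0\ \text{ on the rest of the slot}.
$$
This does not involve $v$. The closed-loop solution for $v=v^*$ is therefore the solution for every $v\in I_k$, which completes the induction.

Let $v$ be the point common to all the $I_k$. By (\ref{sep}), at some time $t$ in each slot $k$,
\begin{equation}\label{low}
\max_i|x_i(t)-vt|\ge t\,4^{-k}.
\end{equation}
In burst $b$ one has $k\le Nb\le2Nt/\tau$. This proves (i) with $C_0=2N\ln4$.

(ii) Let $a_{10}=a_{20}=1$ during the bursts. After each burst there is an interval $[s,s+G]$, $G=\tau/4$, without links. Fix a smooth function $\phi$ supported in $(0,1)$, with $|\phi^{(q+1)}|\le1$ and $\phi(1/2)>0$. On that interval take
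$$
x_0(t)=-\sigma\alpha G^{q+1}\phi\Big(\frac{t-s}{G}\Big),\qquad \delta_1^1=\sigma\Delta,\qquad \sigma\in\{-1,1\}.
$$
Outside these intervals let $x_0=0$ and $\delta_1^1=0$, and let all other disturbances vanish. During the interval, $e_1$ and $v_1$ do not depend on $\sigma$. Hence the two possible values of $\xi_1(s+G/2)$ differ by $G\Delta+2\alpha G^{q+1}\phi(1/2)$, and one of them has at least half this magnitude. Choosing the corresponding sign in each successive interval proves (ii). \qedbox

Theorem~\ref{thm3} concerns the worst network with a given halving time. Part (i) uses directed links with real, time-varying weights, and particular networks may allow faster convergence.

The same tools cover outages whose length grows with time. Say that a network has \emph{halving ratio} $\lambda>1$ if $\|\Phi(\lambda t,t)\|\le1/2$ for all large $t$. Without disturbances, followers that are given $w_0$ track the leader for every such $\lambda$. This is no longer so when $w_0$ must be estimated.

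\begin{theorem}\label{thm4}
Let $\alpha=\Delta=0$ and $\lambda_1=1+1/(20\kappa)$. The controller (\ref{contr}) with $\hat w_i(t)=D_{t/2}\,p_i(t)$ for $t\ge2$, and $\hat w_i=0$ before, gives $X(t)\to0$ on every network with halving ratio $\lambda_1$, for every $n$ and all initial states. On the other hand, there is an absolute constant $\lambda_2$ such that no protocol tracks all constant-velocity leaders on all two-follower networks with halving ratio $\lambda_2$.
\end{theorem}

\pf For large $t$, condition (\ref{tau}) holds on the subintervals of $[t/2,t]$ with $\tau=t/(20\kappa)$. Let $M(t)=\max_{[t/4,t]}X$. By Lemma~\ref{lem2}, $Z\le4\kappa M(t)/t$ on $[t/2,t]$. Then (\ref{iss}) gives
$$
X(t)\le\frac{2+8\kappa}{20\kappa}M(t)\le\frac12M(t).
$$
So $\bar X$ is eventually constant, and $\limsup X\le\frac12\limsup X$. Hence $X\to0$.

For the second assertion, repeat the construction of Theorem~\ref{thm3}(i) with $s_b=4^{Nb}$. For $t\ge1$, the interval $[t,2\cdot4^Nt]$ contains a whole burst, so $\lambda_2=2\cdot4^N$ is a halving ratio. By (\ref{low}), the position error is at least $1$ at some time in every burst. \qedbox

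In particular, the first assertion covers bursts that start at the times $\gamma^b$, for all large $b$, with $1<\gamma<\lambda_1$. Such a network has links during only $O(\log t)$ of the first $t$ time units.

A platoon illustrates the results. Suppose that each follower senses only agents ahead of it, so that $\sum_{j<i}a_{ij}(t)=1$, with otherwise arbitrary switching. Let $\chi\in\mathbb R^{2n}$ have the entry $2i$ in the position of $\xi_i$ and $2i-1$ in that of $\psi_i$. Then $F\chi\le-\one$, and therefore
$$
(t-s)\,\Phi(t,s)\one\le\int_s^t\Phi(t,\sigma)\one\,d\sigma\le\chi-\Phi(t,s)\chi\le\chi .
$$
Thus $\tau=4n$ is a halving time. For a leader of unknown constant velocity, observer (\ref{obs1}) keeps every ultimate position error at most $32n\Delta$. Observer (\ref{obs2}) gives an error of order $n(e^{-ct/(4n)}+\Delta)$ after its transient. Neither observer depends on $n$.

For comparison, apply the linear observer $\dot{\hat v}_i=-k_0e_i$, $\hat w_i=2\hat v_i$, to the fixed chain $a_{i,i-1}=1$. This is the form that Hong et al.\ (2008) designed for undirected graphs. The transfer function from $\xi_{i-1}$ to $\xi_i$ is
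$$
\frac{s+2k_0}{s^3+2s^2+s+2k_0}.
$$
It is stable exactly when $0<k_0<1$, and its modulus then exceeds one at every frequency with $0<\omega^2<k_0$. Whichever fixed stabilizing gain is chosen, a sinusoidal disturbance on the first follower produces an ultimate error that grows exponentially in $n$.

\section{Conclusions}

An active leader can be followed over every uniformly jointly connected directed network with normalized weights, without communication and without knowledge of the network. For a leader with known input, a smooth observer with two states is enough. An observer with a clock and memory also attains the best worst-case convergence rate and ultimate error, up to constants that depend only on the order of the leader model.

The constants in Theorem~\ref{thm2} are conservative, and outside the setting of Remark~\ref{remspeed} the transient has only been bounded polynomially. It remains open whether the optimal rate can be attained by a network-independent observer of fixed finite dimension, or by a linear time-varying one.

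\section*{References}
\begin{description}
\item Cao, Y., \& Ren, W. (2012). Distributed coordinated tracking with reduced interaction via a variable structure approach, {\it IEEE Trans. Automatic Control}, 57(1), 33--48.

\item Chen, Y., Liu, T., \& Huang, J. (2026). Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems, arXiv:2602.07975.

\item Chitour, Y., \& Sigalotti, M. (2010). On the stabilization of persistently excited linear systems, {\it SIAM J. Control and Optimization}, 48(6), 4032--4055.

\item F\"ugger, M., Nowak, T., \& Schwarz, M. (2021). Tight bounds for asymptotic and approximate consensus, {\it Journal of the ACM}, 68(6).

\item Goldenshluger, A., \& Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression, {\it Mathematical Methods of Statistics}, 6(2), 135--170.

\item Hansson, J., \& Tegling, E. (2023). A closed-loop design for scalable high-order consensus, {\it Proc. of IEEE Conf. on Decision and Control}.

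\item Hong, Y., Chen, G., \& Bushnell, L. (2008). Distributed observers design for leader-following control of multi-agent networks, {\it Automatica}, 44(3), 846--850. Extended version: arXiv:1801.00258.

\item Hong, Y., Hu, J., \& Gao, L. (2006). Tracking control for multi-agent consensus with an active leader and variable topology, {\it Automatica}, 42(7), 1177--1182.

\item Janabi-Sharifi, F., Hayward, V., \& Chen, C.-S. J. (2000). Discrete-time adaptive windowing for velocity estimation, {\it IEEE Trans. Control Systems Technology}, 8(6), 1003--1009.

\item Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise, {\it Theory of Probability and Its Applications}, 35(3), 454--466.

\item Li, Z., Ren, W., Liu, X., \& Xie, L. (2013). Distributed consensus of linear multi-agent systems with adaptive dynamic protocols, {\it Automatica}, 49(7), 1986--1995.

\item Logemann, H., \& Townley, S. (1997). Low-gain control of uncertain regular linear systems, {\it SIAM J. Control and Optimization}, 35(1), 78--116.

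\item Miller, D. E., \& Davison, E. J. (1989). The self-tuning robust servomechanism problem, {\it IEEE Trans. Automatic Control}, 34(5), 511--523.

\item Moreau, L. (2004). Stability of continuous-time distributed consensus algorithms, {\it Proc. of IEEE Conf. on Decision and Control}, 3998--4003.

\item Ren, W., \& Beard, R. (2005). Consensus seeking in multiagent systems under dynamically changing interaction topologies, {\it IEEE Trans. Automatic Control}, 50(5), 655--661.

\item Scardovi, L., \& Sepulchre, R. (2009). Synchronization in networks of identical linear systems, {\it Automatica}, 45(11), 2557--2562.

\item Seiler, P., Pant, A., \& Hedrick, K. (2004). Disturbance propagation in vehicle strings, {\it IEEE Trans. Automatic Control}, 49(10), 1835--1842.

\item Su, Y., \& Huang, J. (2012). Cooperative output regulation with application to multi-agent consensus under switching network, {\it IEEE Trans. Systems, Man, and Cybernetics, Part B}, 42(3), 864--875.

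\item Tegling, E., Bamieh, B., \& Sandberg, H. (2023). Scale fragilities in localized consensus dynamics, {\it Automatica}, 153, 111046.
\end{description}

\end{document}
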